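# How narrow is the vocabulary bottleneck? Short proofs and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wies, Levine, Jannai and Shashua (2021) state that the logarithm of the separation rank of a depth-$L$ self-attention network with a rank-$r$ input embedding is $\tilde O(Lr)$, and complement this with a lower bound. We revisit both statements with short, self-contained arguments. We prove the lower bound at full strength, and remove its dependence on the number of heads. We do not prove the upper bound at full strength, because it is false: for suitable architectures, almost every choice of weights gives $\tilde\Omega(Lr^2)$. In its place, a single matrix recursion yields the bound $O(L\min\{V,r^2\})$, where $V$ is the vocabulary size. This is optimal up to a logarithmic factor, and it equals the original claim when the low rank is caused by a small vocabulary, that is, when $r=V$.

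## 1 Introduction

The division of a Transformer's parameters between depth and width is one of the basic choices in its design. Levine et al. (2020) studied this choice through the separation rank, which measures how strongly a function couples two halves of its input. Wies et al. (2021) brought the input embedding into the analysis. Their Theorem 1 asserts that width beyond the embedding rank $r$ adds essentially nothing to the logarithm of the separation rank. Their Theorem 2 is a corresponding lower bound.

Both arguments are long. The first expands the network into monomials and regroups them over several pages, once for each type of embedding. The second imports a construction and a linear independence result from Levine et al. (2020). For small vocabularies it also uses the density of rational points on spheres (Schmutz, 2008).

A shorter route starts from the following question: **how many numbers does the network learn about each half of its input?** Unnormalized attention sees the context only through its second moment matrix. For a vocabulary of size $V$, this matrix is determined by $V$ token counts, and the vocabulary bottleneck follows in a few lines. A general rank-$r$ embedding, however, leaves $r(r+1)/2$ free entries, and a multi-headed layer can read a constant fraction of them. Consequently, one construction proves Theorem 2 of Wies et al. and, after a change in the embedding and the first layer, refutes their Theorem 1. We are not aware of an earlier correction or simplification of these results.

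Several of our ingredients are known. Evaluating linear attention through a sum of outer products is standard (Katharopoulos et al., 2020). Our Lemma 1 is essentially the layer recursion of Vladymyrov et al. (2024), and Henry et al. (2025) unroll its single-headed case. Counting monomials is the strategy of Wies et al. themselves; we count them in different variables.

The plan of the lower bound is due to Levine et al. (2020): sum the inputs, apply a quadratic form, cube repeatedly, expand the resulting power, and pass from one weight assignment to almost all. Encoding integers by repeated tokens is due to Wies et al., and a similar histogram layer appears in Yehudai et al. (2024). Our simplification is to choose a form that is affine in each half of the input. No norms then need to be controlled, and an explicit integer grid replaces the approximation argument. Finally, the counterexample describes a token by a row and a column, an idea used for compression by Li et al. (2016).

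Sections 2 and 3 fix the model and the measure. Section 4 states the bounds and their implications. The appendices contain complete proofs, which use no result from the works above.

## 2 The analyzed architecture

We use the model of Wies et al. (2021). Throughout, $e_s$ denotes a standard basis vector and $\mathbf 1$ the all-ones vector, in the dimension required by the context.

### 2.1 The embedding layer

The input is a sequence $x^1,\dots,x^N\in\mathbb R^V$ of even length, embedded in width $d_x$ by

$$y^{0,j}=Ex^j+\mathbf p^j,\qquad E\in\mathbb R^{d_x\times V}. \tag{1}$$

In a *vocabulary* embedding, each $x^j$ is one of the tokens $e_1,\dots,e_V$. In a *convolution* embedding, $x^j$ is an arbitrary vector (a flattened patch) and $E$ is the reshaped kernel. The embedding rank is $r=\operatorname{rank}E$. Since $r\le\min\{d_x,V\}$, we write $r$ where Wies et al. write $\min\{r,d_x\}$. The positional embeddings $\mathbf p^j$ span a space of dimension $r_e$.

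### 2.2 The self-attention layers

For $l\in[L]$, a layer with $H$ heads computes

$$y^{l,i}=\sum_{h=1}^H\sum_{j=1}^N\big\langle W^{Q,l,h}y^{l-1,i},\,W^{K,l,h}y^{l-1,j}\big\rangle\,W^{O,l,h}W^{V,l,h}y^{l-1,j}, \tag{2}$$

where $W^{Q,l,h},W^{K,l,h},W^{V,l,h},(W^{O,l,h})^\top\in\mathbb R^{d_a\times d_x}$ and $d_a=d_x/H$. We fix a position $i$ and a coordinate $p$, and study the scalar function $y=y^{L,i}_p$.

To speak of *almost all weights*, we write $E$ and the positional matrix as products of two factors, with inner dimensions $r$ and $r_e$ respectively. We then use Lebesgue measure on the entries of these factors and of the attention matrices. A matrix with no rank constraint may equally be parametrized by its own entries.

## 3 A measure of input dependencies

Fix a partition of $[N]$ into two sets $A,B$ of equal size. The *separation rank* $\operatorname{sep}(y)$ (Beylkin and Mohlenkamp, 2002) is the least $R$ for which

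$$y=\sum_{s=1}^R g_s\big((x^j)_{j\in A}\big)\,g'_s\big((x^j)_{j\in B}\big)$$

for some real functions $g_s,g'_s$. All results below hold for every such partition and every choice of $i$ and $p$.

## 4 The vocabulary bottleneck

Theorem 1 of Wies et al. (2021) claims that, for $r_e\le1$,

$$\log\operatorname{sep}(y)=\tilde O(Lr), \tag{3}$$

where the tilde hides logarithmic factors. Their appendix derives this from the explicit claim

$$\operatorname{sep}(y)\le\binom{3^L+r+r_e-1}{3^L}\binom{3^L+3}{3}\,(3^L+1)^{r+r_e}. \tag{4}$$

We prove the following instead.

**Theorem 1** (upper bound). *Let $\rho=\min\{V,\,r(r+1)/2\}$ for a vocabulary embedding, and $\rho=r(r+1)/2$ for a convolution embedding. For all weights, and for arbitrary $H$ and $d_a$,*

$$\log_3\operatorname{sep}(y)\le L\cdot\min\{\rho+rr_e,\ rN/2\}.$$

Theorem 2 of Wies et al. states that $\log\operatorname{sep}(y)=\tilde\Omega(L(r-H))$ for almost all weights. It assumes $L>\log_3d_x$, $H<r$ and, for a vocabulary embedding, $N\to\infty$. The next theorem contains it. In all lower bounds we take $L\ge2$ and write

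$$k=3^{L-2}.$$

**Theorem 2** (lower bound). *Let $r\ge2$. For a vocabulary embedding, assume $N\ge2k$. Then for almost all weights,*

$$\operatorname{sep}(y)\ge\binom{k+\lfloor r/2\rfloor}{k}.$$

*In particular, $\log\operatorname{sep}(y)=\Omega(Lr/\log r)$ when $L>\log_3d_x$.*

The original hypotheses imply $r\ge2$. They also imply $L\ge2$, except at the single size $L=1$, $d_x=2$, which has no bearing on an asymptotic claim. Our explicit bound is at least the original one, $\binom{k+(r-H)/2-1}{k}$.

With many heads, the separation rank can be far larger.

**Theorem 3** (lower bound with many heads). *Let $a\le d_a$ and $b\le H$ be positive integers with $a+b\le r$, and let $2\le n\le ab$. For a vocabulary embedding, assume $V\ge n$ and $N\ge2k$. For a convolution embedding, assume $N\ge2b$. Then for almost all weights,*

$$\operatorname{sep}(y)\ge\binom{k+\lfloor n/2\rfloor}{k}.$$

*In particular, $\log\operatorname{sep}(y)=\Omega(Ln/\log n)$ when $L>\log_3d_x$.*

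### 4.1 Outline of the proofs

Let $S=\sum_jy^{0,j}(y^{0,j})^\top$. The output at position $i$ is $F(S)y^{0,i}$, where $F$ is a matrix of polynomials of degree below $3^L$. The half of the input that does not contain $i$ affects $S$ through at most $\rho+rr_e$ numbers. Expanding in these numbers gives Theorem 1 (Appendix A).

For the lower bounds, the first layer counts tokens. The second computes $\alpha_1+\beta_1+\sum_{t\ge2}\alpha_t\beta_t$ from the counts $\alpha$ in $A$ and $\beta$ in $B$, and each later layer cubes. The table of the resulting values on an integer simplex is an invertible matrix. Theorems 2 and 3 differ only in how many tokens the first layer counts (Appendix B).

### 4.2 Implications

#### 4.2.1 When the original upper bound holds

For $r_e\le1$, Theorem 1 gives (3) for every vocabulary embedding with $V=\tilde O(r)$. This includes almost every unfactored embedding with $V\le d_x$, since then $r=V$. When $r=V$ we also recover the explicit bound (4), as shown at the end of Appendix A. For either type of embedding, (3) holds if $N$ is treated as a constant.

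#### 4.2.2 When it fails

**Corollary 1.** *Claims (3) and (4) are false for both types of embedding, with or without positional embeddings. This remains so if $\tilde O$ may hide any fixed power of $\log(LHNVd_x)$.*

*Proof.* For an integer $t\ge1$, take

$$H=d_a=3^t,\qquad r=2\cdot3^t,\qquad V=d_x=9^t,\qquad N=2\cdot9^t,\qquad L=2t+2.$$

Theorem 3 applies with $a=b=3^t$ and $n=k=9^t$. Put $d=\lfloor n/2\rfloor=\lfloor r^2/8\rfloor$. For almost all weights,

$$\operatorname{sep}(y)\ge\binom{k+d}{d}\ge(1+k/d)^d\ge3^{\lfloor r^2/8\rfloor}.$$

Here $L=O(\log r)$ and every size parameter is at most $r^2$. Either claim would therefore give $\log\operatorname{sep}(y)\le r(\log r)^{O(1)}$, a contradiction as $t\to\infty$. ∎

For a numerical instance, take a convolution embedding with $r=N=128$, $H=d_a=64$, $V=d_x=4096$, $L=12$ and $r_e\le1$. The right side of (4) is at most $(3^{12}+1)^{260}<3^{3380}$. Yet Theorem 3 gives, for almost all weights,

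$$\operatorname{sep}(y)\ge(1+3^{10}/2048)^{2048}>3^{6144}.$$

The error in the original proof occurs where monomials are collected under a common coefficient $\lambda$ (Appendices A.2 and A.3 there). Without positional terms, $\lambda$ depends only on the total power of each embedding coordinate. The true coefficient also depends on which coordinates share a position. For example, writing $z^j=y^{0,j}$, the product $S_{13}S_{24}$ contains $z^1_1z^1_3z^2_2z^2_4$ but not $z^1_1z^1_4z^2_2z^2_3$, although both monomials use each coordinate once and each position twice. The second layer of our counterexample computes products of this kind.

#### 4.2.3 The corrected bound is optimal

**Corollary 2.** *Let $r\ge4$, $r_e\le1$, $L>\log_3d_x$ and $H,d_a\ge r/2$. For almost all weights,*

$$\log\operatorname{sep}(y)=\begin{cases}\tilde\Theta\big(L\min\{V,r^2\}\big)&\text{for a vocabulary embedding with }N\ge2k,\\[2pt] \tilde\Theta\big(L\min\{rN,r^2\}\big)&\text{for a convolution embedding.}\end{cases}$$

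*Proof.* Apply Theorem 3 with $a=\lfloor r/2\rfloor$. In the first case take $b=a$ and $n=\min\{V,a^2\}$. In the second take $b=\min\{a,N/2\}$ and $n=ab$. In both cases the bound of Theorem 1 is $O(Ln)$, since $rr_e\le r\le\rho$. ∎

## 5 Discussion

A small vocabulary and a low rank embedding are different restrictions. A vocabulary of size $V$ limits the logarithm of the separation rank to $O(LV)$ at every width, as Wies et al. predicted. A rank-$r$ factorization of a large vocabulary limits it only to $O(Lr^2)$, and a network of width about $r^2/4$ attains this up to a logarithmic factor on long sequences.

These conclusions concern the unnormalized model (2), and do not dispute the experiments of Wies et al. on trained networks. We have not determined the growth rate for large vocabularies when there are few heads or when $d_x\ll r^2$. In particular, since $n\le d_x$ in Theorem 3, our results neither confirm nor refute the full rank bound $\tilde O(Ld_x)$ of Levine et al. (2020).

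## A The upper bound on the separation rank

### A.1 Preliminaries

Let $S=\sum_{j=1}^Ny^{0,j}(y^{0,j})^\top$ and $C(l)=(3^l-1)/2$.

**Lemma 1.** *For fixed weights, $y^{l,j}=F_l(S)\,y^{0,j}$ for all $j$, where $F_l$ is a matrix of polynomials of degree at most $C(l)$ in the entries of $S$.*

*Proof.* Take $F_0=I$. Substituting $y^{l-1,j}=F_{l-1}y^{0,j}$ into (2) gives the claim with

$$F_l=\sum_{h=1}^HW^{O,l,h}W^{V,l,h}\,F_{l-1}\,S\,F_{l-1}^\top\,(W^{K,l,h})^\top W^{Q,l,h}\,F_{l-1}.$$

The degree is at most $3C(l-1)+1=C(l)$. ∎

### A.2 Proof of Theorem 1

By symmetry, assume $i\in A$. Put $v^j=Ex^j$. The part of $S$ that depends on the inputs in $B$ is

$$\sum_{j\in B}v^j(v^j)^\top+\sum_{j\in B}\big(v^j(\mathbf p^j)^\top+\mathbf p^j(v^j)^\top\big). \tag{5}$$

The vectors $v^j$ lie in a fixed $r$-dimensional space, so the first sum lies in a fixed space of dimension $r(r+1)/2$. For a vocabulary embedding, it also lies in the span of the $V$ matrices $(Ee_s)(Ee_s)^\top$. The second sum lies in a fixed space of dimension at most $rr_e$. Hence (5) is a linear combination of $m=\rho+rr_e$ fixed matrices, with coefficients $c_1,\dots,c_m$ that depend only on the inputs in $B$.

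By Lemma 1, $y$ is a polynomial of degree at most $C(L)$ in $c_1,\dots,c_m$, whose coefficients depend only on the inputs in $A$. Each monomial contributes one separable term, so

$$\operatorname{sep}(y)\le\binom{C(L)+m}{m}\le(C(L)+1)^m\le3^{Lm}. \tag{6}$$

Likewise, $y$ has degree at most $2C(L)=3^L-1$ in the $rN/2$ coordinates of $(v^j)_{j\in B}$ with respect to a basis of the range of $E$. This gives $\operatorname{sep}(y)\le3^{LrN/2}$. ∎

For a vocabulary embedding with $V=r$ and $r_e\in\{0,1\}$, the binomial coefficient in (6) is at most $\binom{3^L+r}{r}^{1+r_e}$. Since $\binom{3^L+r}{r}\le(3^L+1)^r$, this proves (4) in that case.

## B The lower bounds on the separation rank

### B.1 Counting tokens suffices

Let $d\ge1$ with $2d\le d_x$. Write $|\alpha|=\sum_t\alpha_t$ and

$$T=\{\alpha\in\mathbb Z_{\ge0}^d:|\alpha|\le k\},\qquad|T|=\binom{k+d}{k}.$$

For $\alpha,\beta\in T$, define

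$$u_\alpha=\alpha_1e_1+\sum_{t=2}^d\alpha_te_t+\big(\tfrac N2-|\alpha|\big)e_{d+1},\qquad u'_\beta=\beta_1e_1+\sum_{t=2}^d\beta_te_{d+t}+\big(\tfrac N2-|\beta|\big)e_{d+1}.$$

Both vectors have coordinate sum $N/2$. When $N\ge2k$, each is the histogram of a sequence of $N/2$ tokens from $[2d]$, with token $d+1$ serving as padding.

**Lemma 2.** *Suppose there are weights for the embedding and the first layer, inputs $(X_\alpha)_{\alpha\in T}$ for the positions in $A$, and inputs $(X'_\beta)_{\beta\in T}$ for those in $B$, such that on $(X_\alpha,X'_\beta)$ the first layer outputs $u_\alpha+u'_\beta$ at every position. Then $\operatorname{sep}(y)\ge|T|$ for almost all weights.*

*Proof.* Consider the $T\times T$ matrix $G_{\alpha\beta}=y(X_\alpha,X'_\beta)$. A separable term contributes a matrix of rank at most one, so $\operatorname{sep}(y)\ge\operatorname{rank}G$. Moreover, $\det G$ is a polynomial in the weights, and a nonzero polynomial vanishes only on a null set. It therefore suffices to extend the given weights so that $G$ is invertible.

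*The remaining layers.* Given $J\in\mathbb R^{d_x\times d_x}$, let the query and key matrices of head $h$ be the $h$-th blocks of $d_a$ rows of $I$ and of $J$, respectively. Give every head the value matrix $e_1\mathbf 1^\top/N$ and the output matrix $e_pe_1^\top$. If all positions hold the same vector $u$, then by (2) this layer outputs

$$\langle u,Ju\rangle\,\langle\mathbf 1,u\rangle\,e_p$$

at every position. In layer 2, choose $J$ so that

$$\langle u,Ju\rangle=\frac{u_1\langle\mathbf 1,u\rangle}{N^2}+\frac1N\sum_{t=2}^du_tu_{d+t}.$$

In each later layer choose $J=I$, which sends $se_p$ to $s^3e_p$. Since $\langle\mathbf 1,u_\alpha+u'_\beta\rangle=N$, we obtain

$$G_{\alpha\beta}=\Big(\alpha_1+\beta_1+\sum_{t=2}^d\alpha_t\beta_t\Big)^k=\sum_{\nu\in T}\frac{k!}{(k-|\nu|)!\,\nu_1!\cdots\nu_d!}\;\alpha^\nu\beta^{\nu^*},$$

where $\alpha^\nu=\prod_t\alpha_t^{\nu_t}$ and $\nu^*=(k-|\nu|,\nu_2,\dots,\nu_d)$.

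*Invertibility.* The map $\nu\mapsto\nu^*$ is an involution of $T$. Hence $G=MDM^\top$, where $M_{\alpha\nu}=\alpha^\nu$ and $D$ has exactly one nonzero entry in each row and column. The columns of $M$ span the restrictions to $T$ of all polynomials of degree at most $k$. Among these, for each $\nu\in T$, is

$$\alpha\mapsto\prod_{t=1}^d\binom{\alpha_t}{\nu_t},$$

which equals $1$ at $\alpha=\nu$ and vanishes unless $\alpha\ge\nu$ coordinatewise. With $T$ ordered by coordinate sum, these $|T|$ functions form a triangular matrix with unit diagonal. Thus $M$ is invertible, and so is $G$. ∎

### B.2 Proofs of the lower bounds

It remains to supply the embedding, the first layer and the inputs required by Lemma 2. We set all $\mathbf p^j=0$ and omit the layer index. Every $E$ of rank at most $r$ belongs to the parameter space of Section 2.2. The asymptotic statements in both theorems follow from Lemma 3 below, because $r\le d_x$ and $n\le ab\le d_x$.

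**Proof of Theorem 2.** Put $d=\lfloor r/2\rfloor$ and $E=\sum_{s\le r}e_se_s^\top$. In every head take $W^{Q,h}=W^{K,h}=e_1\mathbf 1^\top$. Let $W^{V,h}$ be the $h$-th block of $d_a$ rows of $I$, and let $W^{O,h}$ be its transpose, so that $\sum_hW^{O,h}W^{V,h}=I$. If each $y^{0,j}$ has coordinate sum $1$, then all attention scores equal $1$, and the layer outputs $\sum_jy^{0,j}$ at every position.

*Vocabulary embedding.* Let $X_\alpha$ and $X'_\beta$ be token sequences with histograms $u_\alpha$ and $u'_\beta$.

*Convolution embedding.* Let $X_\alpha$ and $X'_\beta$ consist of $N/2$ copies of $\frac2Nu_\alpha$ and of $\frac2Nu'_\beta$, respectively.

In both cases the output is $u_\alpha+u'_\beta$, and Lemma 2 applies. ∎

**Proof of Theorem 3.** Put $d=\lfloor n/2\rfloor$, and split the first $ab$ coordinates of the layer's output into $b$ blocks of size $a$. For $h\le b$, take

$$W^{Q,h}=e_1\sum_{g=1}^be_{a+g}^\top,\qquad W^{K,h}=e_1e_{a+h}^\top,\qquad W^{V,h}=\sum_{s=1}^ae_se_s^\top,\qquad W^{O,h}=\sum_{s=1}^ae_{(h-1)a+s}\,e_s^\top,$$

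and set the other heads to zero. Suppose that $y^{0,j}=z^j+e_{a+g_j}$ for every $j$, where $z^j$ is supported on the first $a$ coordinates and $g_j\in[b]$. Then head $h$ gives position $j$ the score $1$ if $g_j=h$, and $0$ otherwise. At every position, block $h$ of the output is therefore $\sum_{j:\,g_j=h}z^j$.

*Vocabulary embedding.* Write each token $w\le n$ as $w=(g-1)a+s$ with $s\in[a]$ and $g\in[b]$, and set $Ee_w=e_s+e_{a+g}$. Set the other columns of $E$ to zero, so that $\operatorname{rank}E\le a+b\le r$. Each occurrence of $w$ adds $e_w$ to the output, so the layer computes the histogram. Let $X_\alpha$ and $X'_\beta$ have histograms $u_\alpha$ and $u'_\beta$.

*Convolution embedding.* Take $E=\sum_{s\le r}e_se_s^\top$, which allows every choice of $z^j$ and $g_j$. Each half has at least $b$ positions. For $h\le b$, give the $h$-th position of $A$ the label $g_j=h$, and let $z^j$ be block $h$ of $u_\alpha$. Give the other positions of $A$ the values $g_j=1$ and $z^j=0$. This defines $X_\alpha$, and $X'_\beta$ is defined from $u'_\beta$ in the same way.

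In both cases the output is $u_\alpha+u'_\beta$, and Lemma 2 applies. ∎

### B.3 A technical lemma

**Lemma 3.** *If $2\le n<3^L$ and $d=\lfloor n/2\rfloor$, then $\log\binom{k+d}{k}=\Omega(Ln/\log n)$, with an absolute constant.*

*Proof.* Put $\tau=L-\log_3n>0$. Since $n/3\le d\le n$,

$$\log\binom{k+d}{d}\ge d\log(1+k/d)\ge\frac n3\log(1+3^{\tau-2}).$$

The ratio $\log(1+3^{\tau-2})/(1+\tau)$ is positive and continuous on $[0,\infty)$ and has a positive limit, so it is bounded below by a positive constant. Finally, $(1+\tau)(1+\log_3n)\ge\tau+\log_3n=L$. ∎
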